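# Case-control family survival analysis with age-restricted probands: the optimal rate exponent when the frailty distribution is only approximately known

Claude

*Autonomous unpublished manuscript*

## Summary

In many case-control family studies the probands must be older than some age $s_0>0$, while their relatives are observed from birth. Under a parametric shared frailty model, Gorfine, Zucker and Hsu (2009) handle this restriction by estimating one additional number. We determine what the restriction costs when the frailty density is only approximately known. Covariates and follow-up are bounded throughout.

Given a frailty density with an exponential tail, such as the gamma, we construct alternatives whose ratio to it tends uniformly to one and which $n$ matched sets cannot distinguish from it. They change the frailty variance, or the marginal survival probability or cumulative baseline hazard at an age beyond $s_0$, by at least $n^{-\rho/2-\gamma}$, for any $\gamma>0$. The exponent $\rho<1$ is a ratio of two elliptic integrals.

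This exponent is sharp. If the density lies between known envelopes with the same exponential rate, and the design satisfies positivity conditions, a minimum distance estimator has mean squared error at most $n^{-\rho+o(1)}$, with the baseline hazard and regression coefficients unknown. Near log-normal or polynomial-tailed frailty densities, no polynomial rate is uniformly attainable.

## Keywords

Analytic continuation; Case-control study; Family study; Frailty model; Minimax lower bound

## 1 Introduction

Ages at disease onset tend to be correlated within families. A case-control family study measures this correlation, and the underlying risk, by sampling affected and unaffected index subjects (probands) and collecting the onset histories of their relatives. Eligibility is often limited by age. The probands of Malone et al. (2006), for example, were aged 35 to 64. Since relatives are still observed from birth, the early ages appear to be covered. However, the families at highest risk are under-represented, because their potential probands tend to fall ill before becoming eligible.

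Shih and Chatterjee (2002) and Hsu et al. (2004) developed estimators under parametric models for the dependence. Gorfine, Zucker and Hsu (2009), henceforth GZH, allowed a general parametric frailty distribution with finite moments and presented root-$n$ theory for unrestricted probands. For restricted probands they proposed a three-stage estimator, which first estimates the cumulative baseline hazard at $s_0$, and reported a small loss of efficiency in simulations.

It is natural to ask how much this depends on the parametric form of the frailty. Simulations by Hsu et al. (2007) and Gorfine et al. (2012) suggest that estimates of marginal parameters under the gamma model are robust to misspecification. Gorfine et al. (2017) and Zucker and Gorfine (2019) estimate the marginal survival function without a frailty model, but the available theory assumes that proband ages extend down to zero. Van den Berg and Drepper (2016) discuss the related selection effect in left-truncated shared frailty data. We know of no earlier minimax result for the restricted design.

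We show that, in this design, root-$n$ estimation of the frailty variance, the baseline hazard and the absolute risk cannot be extended uniformly to any relative-error neighborhood of the gamma density. For gamma frailty with variance $\theta$ and no covariates, the minimax mean squared error over such a neighborhood is $n^{-\rho+o(1)}$ under the design conditions of Section 2, where

$$
\rho<\frac2\pi\arcsin\{S(s_0)^\theta\}
$$

and $S$ is the marginal survival function. This ceiling holds for every fixed family size and length of follow-up.

The analytic tools are classical. They are the two-constants theorem (Ransford, 1995) and rational functions of the kind used in Zolotarev's problem (see Beckermann and Townsend, 2017). Trefethen (2020) discusses the resulting power laws for analytic continuation. The closest deterministic work is that of Brown and Grabovsky (2024). They show that general completely monotone functions cannot be stably extrapolated to the left, and obtain an arcsine exponent for extrapolation to the right. Bounding risks by a modulus of continuity follows Donoho and Liu (1991), and Polyanskiy et al. (2017) used complex analysis to evaluate such a modulus. In our problem the analytic function is not observed directly: its argument involves an unknown, nonsmooth baseline hazard, and the sampling is retrospective. We overcome this with an identity relating failures in control families to risk sets in case families.

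Section 2 gives the model and Section 3 the estimator. Section 4 states the main results, and Section 5 treats heavy tails. Section 6 evaluates the exponent for gamma frailty, and Section 7 is a short discussion. The proofs are in the Appendix.

## 2 Notation and model formulation

A family consists of a proband, $j=0$, and relatives $j=1,\dots,m$, with $m\ge1$ fixed. The covariates $Z=(Z_0,\dots,Z_m)$ have law $Q$, and each $Z_j$ lies in a compact set $\mathcal Z\subset\mathbb R^p$. The case of no covariates is allowed. The frailty $\omega>0$ has density $f$ and is independent of $Z$. Given $(\omega,Z)$, the onset ages $T_j^0$ are independent, with cumulative hazards

$$
\omega\, r_j\Lambda(t),\qquad r_j=\exp(\beta^TZ_j),
$$

where $\Lambda$ is absolutely continuous and $\Lambda(0)=0$.

Fix $0<s_0<s_1\le\tau$. We observe $n$ independent matched sets. In each set, a matching age $T_0$ is drawn from a law $G$ on $[s_0,s_1]$. Given $T_0=s$, a case family ($\delta_0=1$) is drawn conditionally on $T_0^0=s$. A control family ($\delta_0=0$) is drawn independently, conditionally on $T^0_0>s$. The relatives' censoring vector $(C_1,\dots,C_m)\in[0,\tau]^m$ is independent of everything else. For each family we observe $T_0,\delta_0,Z$ and, for $j\ge1$, $T_j=\min(T^0_j,C_j)$ and $\delta_j=I(T^0_j\le C_j)$. The parameter $\vartheta$ comprises $f,\Lambda,\beta,G,Q$ and the censoring law.

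### 2.1 The likelihood

Put

$$
\phi_k(x)=\int_0^\infty w^ke^{-xw}f(w)\,dw,\qquad
\mu_\delta(s)=\int r_0^\delta\,\phi_\delta(r_0\Lambda(s))\,dQ .
$$

The likelihood of one family depends on $f$ only through the factor

$$
\phi_{\delta_0+\dots+\delta_m}\Big(\sum_{j=0}^m r_j\Lambda(T_j)\Big)\Big/\mu_{\delta_0}(T_0). \tag{1}
$$

Every argument of a function $\phi_k$ in (1) lies in $[a,b]$, where

$$
a=\Lambda(s_0)\min_{z\in\mathcal Z}e^{\beta^Tz},\qquad
b=\{\Lambda(s_1)+m\Lambda(\tau)\}\max_{z\in\mathcal Z}e^{\beta^Tz}.
$$

We always assume $a>0$ and $b<\infty$.

### 2.2 The parameters of interest

Let $S(t|z)=\phi_0(e^{\beta^Tz}\Lambda(t))$ be the marginal survival function. Fix $t^*\in[s_0,\tau]$ and $z^*\in\mathcal Z$, and define

$$
\xi_0=S(t^*|z^*),\qquad \xi_1=\Lambda(t^*)\,\mathrm E\omega,\qquad
\xi_2=\mathrm{Var}(\omega)/(\mathrm E\omega)^2 .
$$

Neither these quantities nor the law of the data changes if $(\omega,\Lambda)$ is replaced by $(\omega/c,c\Lambda)$. Under the usual convention $\mathrm E\omega=1$, $\xi_1$ is the cumulative baseline hazard and $\xi_2$ is the frailty variance.

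### 2.3 Assumptions for the upper bounds

Fix $L>1$, and let $\Theta$ be the set of parameters satisfying the following conditions.

1. The density $f$ belongs to $\mathcal F=\{f:f_-\le f\le f_+\}$. Here $f_\pm$ are fixed nonnegative functions with $\int f_->0$ and $\int(1+w^2)f_+(w)\,dw<\infty$.
2. We have $|\beta|\le L$, $\Lambda(\tau)\le L$, $\Lambda(s_0)\ge1/L$ and $\Lambda(s_1)-\Lambda(s_0)\ge1/L$.
3. We have $dG\ge L^{-1}d\Lambda$ on $[s_0,s_1]$ and $\Pr(C_1=\dots=C_m=\tau)\ge1/L$. Also $Q\ge L^{-1}Q_0^{m+1}$, for a fixed law $Q_0$ with support $\mathcal Z$ and nonsingular covariance matrix.
4. The laws $G$ and $Q$ and the censoring law are dominated by fixed probability measures.

The last condition is used only for measurability. We call $f^\circ$ *interior* if $f_-\le(1-\eta)f^\circ$ and $(1+\eta)f^\circ\le f_+$ for some $\eta\in(0,1/2]$. The basic example is $f_\pm=(1\pm\eta)f^\circ$, which says that a postulated density is correct up to relative error $\eta$.

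## 3 The proposed approach

The estimator uses only the first event among the relatives in each family. Let $T_*=\min_{j\ge1}T_j$, and let $\delta_*$ indicate that an onset is observed at $T_*$. Write $P_{\vartheta,1}$ and $P_{\vartheta,0}$ for the laws of $X=(T_0,Z,T_*,\delta_*)$ in case and control families. Let $P_\vartheta$ denote this pair of laws and $P_n$ the pair of empirical laws. A *box* is a product of intervals. Define

$$
d(P,\tilde P)=\max_{\delta=0,1}\ \sup_{\text{boxes }R}|P_\delta(R)-\tilde P_\delta(R)| .
$$

By Assumption 4 the model is dominated, and hence separable in total variation. Fix a sequence in $\Theta$ whose laws are dense. Let $\hat\vartheta$ be its first member with

$$
d(P_n,P_{\hat\vartheta})\le\inf_{\vartheta\in\Theta}d(P_n,P_\vartheta)+1/n ,
$$

and estimate all quantities by substitution.

## 4 Asymptotic properties

We say that a function $f$ has *exponential rate* $\kappa\in(0,\infty)$ if $w^{-1}\log f(w)\to-\kappa$ as $w\to\infty$. The gamma and inverse Gaussian densities with mean one and variance $\theta$ have rates $1/\theta$ and $1/(2\theta)$. For $0\le x\le A<B$, let

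$$
I_{A,B}(x)=\int_0^x\frac{du}{\sqrt{(A^2-u^2)(B^2-u^2)}} .
$$

The exponent is

$$
\rho=\rho(\kappa,a,b)=\frac{I_{\kappa+a,\,\kappa+b}(\kappa)}{I_{\kappa+a,\,\kappa+b}(\kappa+a)}\in(0,1). \tag{2}
$$

The lower bound does not require Assumptions 1–4.

**Theorem 1.** *Let $\vartheta^\circ$ be a parameter whose frailty density $f^\circ$ has exponential rate $\kappa$. For each $\ell\in\{0,1,2\}$ and $\gamma>0$, there are parameters $\vartheta_n$, differing from $\vartheta^\circ$ only in their frailty densities $f_n$, such that:*

*(a) $f_n(w)=\{1+o(1)\}f^\circ(w)$ uniformly in $w$;*

*(b) the total variation distance between the laws of the full sample under $\vartheta_n$ and $\vartheta^\circ$ tends to zero;*

*(c) $|\xi_\ell(\vartheta_n)-\xi_\ell(\vartheta^\circ)|\ge n^{-\rho/2-\gamma}$ for all large $n$.*

Consider a confidence interval for $\xi_\ell$ that has length $O_P(n^{-1/2})$ and limiting coverage 95% at $\vartheta^\circ$. If $\gamma<(1-\rho)/2$, the probability that it contains both parameter values tends to zero. Its limiting coverage along $\vartheta_n$ is therefore at most 5%. By (b), no goodness-of-fit test can detect the departure.

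**Theorem 2.** *Under Assumptions 1–4, for each $\gamma>0$ there is a constant $C$ such that the following hold for all $\vartheta\in\Theta$ and all $n$.*

*(a) The estimators of $\beta$ and of $\Lambda/\Lambda(\tau)$, the latter in the supremum norm, have mean squared error at most $C/n$. The estimator of $S(t^*|z^*)/S(s_0|z^*)$ has mean squared error at most $Cn^{-1+\gamma}$.*

*(b) If $f_-$ and $f_+$ both have exponential rate $\kappa$, then*

$$
\mathrm E_\vartheta(\hat\xi_\ell-\xi_\ell)^2\le Cn^{-\rho(\kappa,a,b)+\gamma},\qquad \ell=0,1,2 .
$$

The envelopes may be far apart. Since the scale of $\omega$ is arbitrary, a single class with $\kappa=1$ can contain all gamma frailties whose $\xi_2$ lies in a compact subset of $(0,\infty)$. The estimator need not know $a$ or $b$.

For $\vartheta^\circ\in\Theta$, let $\mathcal R_{n\ell}$ be the minimax mean squared error for $\xi_\ell$ when $f$ ranges over $\mathcal F$ and all other components of $\vartheta^\circ$ are fixed and known.

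**Corollary.** *If $f^\circ$ is interior and $f_\pm$ have exponential rate $\kappa$, then*

$$
\mathcal R_{n\ell}=n^{-\rho+o(1)},\qquad \ell=0,1,2 .
$$

*The estimator of Section 3 attains this exponent without knowing the other components.*

For Theorem 1 we perturb the Laplace transform $\phi_0$ by a function that is very small on $[a,b]$ and nearly as large as possible at zero. For Theorem 2 we compare two parameters whose laws are within $\epsilon$ in the distance $d$, through three claims.

- **Claim A.** Their regression coefficients, and their baseline hazards up to scale, agree to order $\epsilon$.
- **Claim B.** After rescaling, their Laplace transforms are proportional inside $[a,b]$ to order $\epsilon^{1-\gamma}$.
- **Claim C.** This proportionality extends to the origin, to order $\epsilon^{\rho-\gamma}$ for exponential envelopes.

## 5 Extension to heavy-tailed frailty distributions

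The exponent (2) tends to zero with $\kappa$. The next result describes what happens for heavier tails. Put $M_\ell(x;f)=\int_x^\infty w^\ell f(w)\,dw$.

**Theorem 3.** *Let $\vartheta^\circ\in\Theta$ have an interior density $f^\circ$. There are constants $c,C>0$ such that, for $\ell=0,1,2$ and all large $n$,*

$$
c\,M_\ell(C\log n;f^\circ)\le\mathcal R_{n\ell}^{1/2}\le C\{M_\ell(c\log n;f_+)+n^{-c}\}.
$$

*The estimator of Section 3 satisfies the upper bound uniformly over $\Theta$.*

Take $f_\pm=(1\pm\eta)f^\circ$. If $f^\circ$ is log-normal with log-variance $\sigma^2$, then

$$
\mathcal R_{n\ell}^{1/2}=\exp\big[-\{1+o(1)\}(\log\log n)^2/(2\sigma^2)\big].
$$

If $f^\circ(w)\asymp w^{-\alpha-1}$ at infinity, with $\alpha>2$, then $\mathcal R_{n\ell}^{1/2}\asymp(\log n)^{-(\alpha-\ell)}$. For $\alpha>m+2$, these densities satisfy the moment condition of GZH.

## 6 Example: gamma frailty

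The factor $(B^2-u^2)^{-1/2}$ in $I_{A,B}$ increases with $u$. Hence

$$
\rho<\frac2\pi\arcsin\frac{\kappa}{\kappa+a}, \tag{3}
$$

and the right side is the limit of $\rho$ as $b\to\infty$. For gamma frailty with mean one and variance $\theta$,

$$
\frac{\kappa}{\kappa+a}=\frac1{1+\theta a}=\max_{z\in\mathcal Z}S(s_0|z)^\theta .
$$

Because of the arcsine, the loss in the exponent is at least of the order of the square root of the risk before $s_0$. With $\theta=1$ and no covariates, a risk of 1% before $s_0$ already gives $\rho<0.91$.

The left-restricted simulation of GZH (Table 5 of the arXiv version) has $\theta=2$ and $a=0.1$. Then (3) gives $\rho<0.628$. No estimator has root mean squared error $O(n^{-0.314})$ uniformly over the densities within 1% of that gamma density.

Their breast cancer analysis gives $\hat\theta=0.952$, and cumulative baseline hazards $0.005$, $0.022$, $0.048$ and $0.091$ at ages 40, 50, 60 and 70. Consider a hypothetical study with these values, no covariates, and one relative followed to age 70. Formula (2) gives $\rho\approx0.91$ for probands aged 40–60 and $\rho\approx0.80$ for probands aged 50–60.

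## 7 Discussion

Under our assumptions, an age restriction leaves the regression coefficients and the shape of the baseline hazard estimable at the root-$n$ rate. Survival conditional on reaching $s_0$ unaffected can be estimated almost as well. Absolute risk, the level of the baseline hazard and the frailty variance are different. A root-$n$ correction for these quantities must rely on features of the postulated frailty density that the data cannot verify. More relatives or longer follow-up raise the exponent only as far as (3), whereas $\rho\to1$ as $a\to0$.

We have not determined the factor $n^{o(1)}$, and our estimator is a device for proving attainability rather than a practical algorithm. We also do not address the limit distribution of the three-stage estimator under an exactly correct parametric model.

## 8 Appendix: Asymptotic theory

### 8.1 Background

The positive constants $c$ and $C$ may change between appearances. In the upper bound proofs they depend only on $\Theta$ and on the small tolerances being used. We write $\|g\|_k$ for the largest supremum norm among the partial derivatives of $g$ of order at most $k$.

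We use two standard facts. First, suppose two parameter values differ by $\Delta$ and the corresponding sample laws are at total variation distance $v$. Then every estimator has mean squared error at least $\Delta^2(1-v)/8$ at one of them.

Second, in each fixed dimension, empirical distribution functions satisfy $\Pr(\sqrt n\sup|F_n-F|>x)\le Ce^{-cx^2}$, uniformly in $F$ (Kiefer and Wolfowitz, 1958). Thus $\epsilon_n=\min\{1,\,2d(P_n,P_\vartheta)+1/n\}$ satisfies

$$
d(P_{\hat\vartheta},P_\vartheta)\le\epsilon_n,\qquad
\mathrm E\,\epsilon_n^{2q}\le Cn^{-q}\quad(0\le q\le1). \tag{4}
$$

### 8.2 Technical preliminaries

The first lemma is classical, and we include its proof for completeness.

**Lemma 1.** *For $0<A<B$ there are $V>0$ and a function $h$ on $\{\mathrm{Re}\,u\ge0\}$ with the following properties. It is jointly continuous in $(u,A,B)$, positive for $\mathrm{Re}\,u>0$, equal to one on $[A,B]$, and equal to $I_{A,B}(u)/I_{A,B}(A)$ on $[0,A]$. Moreover:*

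*(a) If $D$ is analytic and bounded by $M$ on $\{\mathrm{Re}\,u>0\}$, and $|D|\le M\epsilon$ on $[A,B]$, then $|D(u)|\le M\epsilon^{h(u)}$.*

*(b) There are functions $W_N(u)=\prod_{j=1}^N(u-v_{jN})/(u+v_{jN})$, with $v_{jN}\in[A,B]$, such that $|W_N(x)|^{1/N}\to e^{-Vh(x)}$ for $0<x<A$. For each $\zeta\in(0,1)$ there is a complex neighborhood of $[A,B]$ on which $|W_N|\le e^{-(1-\zeta)VN}$ for all large $N$.*

**Proof.** Let $\sigma$ be the probability measure on $[A,B]$ with density $c_\sigma\{(v^2-A^2)(B^2-v^2)\}^{-1/2}$. Put

$$
U(u)=\int K(u,v)\,\sigma(dv),\qquad K(u,v)=\log\left|\frac{v+u}{v-u}\right| .
$$

The function $U$ is positive in the open right half-plane and harmonic there off $[A,B]$. It vanishes on the imaginary axis and at infinity. After mapping $[A,B]$ to $[0,1]$, the density varies continuously in $L^{3/2}$ and the kernel in $L^3$. Hence $U$ is jointly continuous in $(u,A,B)$.

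In the first quadrant and on $(0,A)$, $U$ is the real part of an analytic function with derivative

$$
\int\frac{2v\,\sigma(dv)}{v^2-u^2}
=c_\sigma\int_{A^2}^{B^2}\frac{dy}{(y-u^2)\sqrt{(y-A^2)(B^2-y)}}
=\frac{\pi c_\sigma}{\sqrt{(A^2-u^2)(B^2-u^2)}} .
$$

Thus $U=\pi c_\sigma I_{A,B}$ on $[0,A]$. On $(A,B)$ the boundary values of this derivative are purely imaginary, so $U$ equals a constant $V$ there. Set $h=U/V$.

Part (a) is the maximum principle for the subharmonic function $\log|D/M|-h\log\epsilon$ on the half-plane with $[A,B]$ removed.

For (b), let $v_{jN}$ be the $j/N$ quantile of $\sigma$. The empirical measures $\sigma_N$ of these points converge weakly to $\sigma$, and $-N^{-1}\log|W_N(u)|=\int K(u,v)\,\sigma_N(dv)$. This gives the limit for $x<A$.

Now take a compact neighborhood of $[A,B]$ on which $U\ge(1-\zeta/3)V$. The kernel $\min(K,M)$ is continuous. By Dini's theorem, for some $M$ its $\sigma$-integral is at least $(1-2\zeta/3)V$ throughout the neighborhood. Its $\sigma_N$-integral converges uniformly to its $\sigma$-integral, which proves the bound. ∎

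**Lemma 2.** *Let $|g_n|\le f^\circ/2$, let $D_n$ be the Laplace transform of $g_n$, and put $f_n=(f^\circ+g_n)/\{1+D_n(0)\}$. If*

$$
e_n=\max_{k\le m+1}\ \sup_{[a,b]}|D_n^{(k)}|=o(n^{-1/2}),
$$

*then the total variation distance between the sample laws under $f_n$ and $f^\circ$ tends to zero.*

**Proof.** The normalizing constant of $f_n$ cancels in (1). The perturbation therefore replaces $\phi_k^\circ$ by $\phi^\circ_k+(-1)^kD_n^{(k)}$, and each $\phi_k^\circ$ is bounded below on $[a,b]$. So the likelihood ratio of a matched set is uniformly $1+O(e_n)$. The chi-squared divergence for the sample is at most $(1+Ce_n^2)^n-1\to0$. ∎

We also record how the targets change. If $\phi_0$ is replaced by $(\phi_0+D)/\{1+D(0)\}$, with $\Lambda$ and $\beta$ fixed, then $\xi_0$, $\xi_1$ and $1+\xi_2$ become

$$
\frac{\phi_0(y)+D(y)}{1+D(0)},\qquad
\Lambda(t^*)\frac{\phi_1(0)-D'(0)}{1+D(0)},\qquad
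\frac{\{\phi_2(0)+D''(0)\}\{1+D(0)\}}{\{\phi_1(0)-D'(0)\}^2}, \tag{5}
$$

where $y=e^{\beta^Tz^*}\Lambda(t^*)\in[a,b]$.

The last lemma is a form of the Koksma–Hlawka inequality.

**Lemma 3.** *Let $U_1,\dots,U_k$ take values in fixed compact intervals, each being a monotone function of one coordinate of $X$. If two laws of $X$ differ by at most $\epsilon$ on all boxes, then their expectations of $I(X\in R)\,g(U_1,\dots,U_k)$ differ by at most $C\epsilon\|g\|_k$, for every box $R$ and smooth $g$.*

**Proof.** In each variable, write $g$ as its value at the left endpoint plus the integral of its derivative against $I(v<U_i)\,dv$. This expresses $g(U_1,\dots,U_k)$ as a signed mixture, of total mass at most $C\|g\|_k$, of products of indicators $I(U_i>v_i)$. Each such product, multiplied by $I(X\in R)$, is the indicator of a box. ∎

### 8.3 The lower bound

We prove Theorem 1. By continuity of (2), we can choose $\kappa'>\kappa$ and $\zeta\in(0,1)$ such that

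$$
\rho':=\rho(\kappa',a,b)/(1-\zeta)<\min(1,\rho+2\gamma).
$$

Choose $w_0$ with $f^\circ(w)\ge e^{-\kappa'w}$ for $w\ge w_0$. Apply Lemma 1 to $[A,B]=[\kappa'+a,\kappa'+b]$, and set

$$
N=\left\lceil\frac{\log n}{2(1-\zeta)V}\right\rceil,\qquad
F_N(u)=\frac{(u-\kappa')^\ell\,W_N(u)}{(u+1)^4}.
$$

The function $F_N$ is real, rational and proper, with all its poles in the open left half-plane. It is therefore the Laplace transform of a real integrable function $k_N$ on $(0,\infty)$. Since $|W_N|=1$ on the imaginary axis and $\ell\le2$, Fourier inversion gives

$$
\sup|k_N|\le\frac1{2\pi}\int|F_N(iv)|\,dv\le C
$$

uniformly in $N$. Define

$$
g_n(w)=N^{-1}e^{-\kappa'(w-w_0)}k_N(w-w_0)\,I(w>w_0).
$$

Then $|g_n|\le Cf^\circ/N$. For large $n$, the density $f_n$ of Lemma 2 is thus well defined and satisfies (a). The Laplace transform of $g_n$ is

$$
D_n(x)=N^{-1}e^{-w_0x}F_N(x+\kappa').
$$

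By Lemma 1(b), $|D_n|\le CN^{-1}n^{-1/2}$ on a fixed complex neighborhood of $[a,b]$. Cauchy's estimates and Lemma 2 give (b).

Finally, $D_n^{(j)}(0)=0$ for $j<\ell$. Since $h(\kappa')=\rho(\kappa',a,b)$,

$$
|D_n^{(\ell)}(0)|=\frac{\ell!\,|W_N(\kappa')|}{N(\kappa'+1)^4}=n^{-\rho'/2+o(1)} .
$$

Because $\rho'<1$, this dominates $D_n(y)=o(n^{-1/2})$. By (5), $\xi_\ell$ changes by at least $c|D_n^{(\ell)}(0)|$, which proves (c). ∎

### 8.4 The upper bound

Let $\vartheta,\tilde\vartheta\in\Theta$ satisfy $d(P_\vartheta,P_{\tilde\vartheta})\le\epsilon$, where $0<\epsilon\le1$. Tildes mark quantities belonging to $\tilde\vartheta$, and $\mathrm E_\delta$ is expectation under $P_{\vartheta,\delta}$. It suffices to treat small $\gamma$. Put

$$
r_+=\sum_{j\ge1}r_j,\qquad H_t=r_0\Lambda(T_0)+r_+\Lambda(t),\qquad Y_t=I(T_*\ge t),
$$

and let $\Gamma(t)=\Pr(\min_jC_j\ge t)$, $\psi=\phi_1/\phi_0$ and $q=\mu_1/\mu_0$.

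Let $F_t=F(T_0,Z,t)$ be bounded. Integrating out the frailty gives

$$
\mathrm E_\delta[Y_tF_t]=\Gamma(t)\iint F_t\,\frac{r_0^\delta\,\phi_\delta(H_t)}{\mu_\delta(T_0)}\,dQ\,dG . \tag{6}
$$

In the same way, $\mathrm E_0[\delta_*F_{T_*}]$ is the integral of $F_t\Gamma(t)r_+\phi_1(H_t)/\mu_0(T_0)$ against $dQ\,dG\,d\Lambda(t)$. Comparing with (6), we obtain

$$
\mathrm E_0[\delta_*F_{T_*}]=\int_0^\tau\mathrm E_0[Y_t\,r_+\psi(H_t)F_t]\,d\Lambda(t) \tag{7}
$$

and

$$
\mathrm E_0[\delta_*F_{T_*}]=\int_0^\tau\mathrm E_1\Big[Y_t\,q(T_0)\frac{r_+}{r_0}F_t\Big]\,d\Lambda(t). \tag{8}
$$

Identity (8) uses the age matching. In it, the frailty appears explicitly only through $q(T_0)$, which does not depend on $t$ or $Z$.

We apply Lemma 3 to $\Lambda(T_0)$, $\tilde\Lambda(T_0)$, $\Lambda(T_*)$, $\Gamma(T_*)$ and the coordinates of $Z$, so that $k=4+(m+1)p$. By Assumptions 2 and 3, $\Gamma\ge1/L$, and all arguments of the $\phi_j$ stay in a fixed compact subinterval of $(0,\infty)$. On this subinterval each $\phi_j$ is bounded above and away from zero, uniformly over $\mathcal F$. Since $\phi_j'=-\phi_{j+1}$, all the coefficient functions below have uniformly bounded derivatives of each order.

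**Claim A.** *There is $c_1\in[1/C,C]$ such that $|\tilde\beta-\beta|+\sup_{[0,\tau]}|c_1\tilde\Lambda-\Lambda|\le C\epsilon$.*

**Proof.** For smooth $v$ and $t_1\le\tau$, take

$$
F_t=\frac{v(Z)\,I(t\le t_1)}{r_+\phi_1(H_t)\Gamma(t)} .
$$

Then $\mathrm E_0[\delta_*F_{T_*}]=K_0\Lambda(t_1)\int v\,dQ$, where $K_0=\int\mu_0^{-1}dG$.

Write (8) under $\tilde\vartheta$ for the same function $F$. By Lemma 3, we may replace $\tilde{\mathrm E}_0$ and $\tilde{\mathrm E}_1$ by $\mathrm E_0$ and $\mathrm E_1$, with error at most $C\epsilon\|v\|_k$. Evaluating the right side by (6) gives

$$
\Big|K_0\Lambda(t_1)\int v\,dQ-K_1\tilde\Lambda(t_1)\int v\,e\,dQ\Big|\le C\epsilon\|v\|_k, \tag{9}
$$

where

$$
K_1=\int\frac{\tilde q}{\mu_1}\,dG,\qquad e(Z)=\frac{\tilde r_+r_0}{\tilde r_0r_+}.
$$

The quantities $K_0$, $K_1$ and $e$ lie in $[1/C,C]$. Taking $v=1$ proves the assertion about $\Lambda$, with $c_1=K_1\int e\,dQ/K_0$.

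Next take $t_1=\tau$ and $v=e-\int e\,dQ$. Since $e\equiv1$ when $\tilde\beta=\beta$, we have $\|v\|_k\le C|\tilde\beta-\beta|$. So (9) gives $\mathrm{Var}_Q(e)\le C\epsilon|\tilde\beta-\beta|$. On the other hand, using Assumption 3 and then conditioning on $Z_1,\dots,Z_m$,

$$
\mathrm{Var}_Q(e)\ge L^{-1}\mathrm{Var}_{Q_0^{m+1}}(e)
\ge c\,\mathrm{Var}_{Q_0}\big[\exp\{(\beta-\tilde\beta)^TZ_0\}\big]\ge c|\tilde\beta-\beta|^2 .
$$

This proves the claim. ∎

From now on we replace $(\tilde\omega,\tilde\Lambda)$ by $(\tilde\omega/c_1,c_1\tilde\Lambda)$. The law of the data and the targets are unchanged. The rescaled density may leave $\mathcal F$, but the uniform bounds above persist because $c_1\in[1/C,C]$.

Let $c_2\in[1/C,C]$ be the value of $\phi_0/\tilde\phi_0$ at $(a+b)/2$, and put

$$
D=c_2\tilde\phi_0-\phi_0,\qquad J_\gamma=[a+\gamma,b-\gamma].
$$

Then $\tilde\phi_0=(\phi_0+D)/\{1+D(0)\}$. The first two moments of both frailties lie in $[1/C,C]$. Hence Claim A and (5) give

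$$
|\tilde\xi_\ell-\xi_\ell|\le C\Big\{\epsilon+\sup_{[a,b]}|D|+\sum_{j\le\ell}|D^{(j)}(0)|\Big\}. \tag{10}
$$

**Claim B.** *For each small $\gamma>0$, $\sup_{J_\gamma}|D|\le C\epsilon^{1-\gamma}$.*

**Proof.** *Step I.* Define a measure $\nu$ by

$$
\int g\,d\nu=\int_0^\tau\mathrm E_0[Y_tr_+g(H_t)]\,d\Lambda(t).
$$

For smooth $g$, apply (7) with $F_t=g(H_t)$ under both parameters. By Lemma 3, the left sides differ by at most $C\epsilon\|g\|_k$. Under $\vartheta$ the right side is $\int g\psi\,d\nu$. Under $\tilde\vartheta$ it is

$$
\int_0^\tau\tilde{\mathrm E}_0[Y_t\,\tilde r_+\tilde\psi(\tilde H_t)\,g(H_t)]\,d\tilde\Lambda(t).
$$

We make three replacements, each with error at most $C\epsilon\|g\|_k$.

1. Replace $\tilde r_+$ and $\tilde H_t$ by $r_+$ and $H_t$, using Claim A.
2. Replace $\tilde{\mathrm E}_0$ by $\mathrm E_0$, using Lemma 3.
3. Replace $d\tilde\Lambda$ by $d\Lambda$, using Claim A and integration by parts. The integrand has supremum and total variation at most $C\|g\|_1$, because $Y_t$ and $H_t$ are bounded and monotone in $t$.

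The result is

$$
\Big|\int g\,(\tilde\psi-\psi)\,d\nu\Big|\le C\epsilon\|g\|_k. \tag{11}
$$

*Step II.* We show that $\nu(dx)\ge c\,dx$ on $J_{\gamma/2}$. By (6) and Assumptions 2 and 3, $\nu$ dominates a constant multiple of the law of $r_0U_0+r_+U_1$. Here $Z\sim Q_0^{m+1}$, $U_0$ is uniform on $[\Lambda(s_0),\Lambda(s_1)]$, $U_1$ is uniform on $[0,\Lambda(\tau)]$, and the three are independent. Given $Z$, this law has a trapezoidal density. That density is at least $c$ at points of its support that are at least $\gamma/4$ from both ends.

Let $z_-$ and $z_+$ minimize and maximize $\beta^Tz$ on $\mathcal Z$. For $Z=(z_-,z_+,\dots,z_+)$ the support is an interval $[a,b']$. For $Z=(z_+,\dots,z_+)$ it is an interval $[a',b]$. These intervals overlap, since

$$
b'-a'=e^{\beta^Tz_-}\Lambda(s_1)+e^{\beta^Tz_+}\{m\Lambda(\tau)-\Lambda(s_0)\}
$$

is bounded below over $\Theta$. Thus, for small $\gamma$, each point of $J_{\gamma/2}$ lies at least $\gamma/2$ inside one of them.

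Moving $Z$ by at most $\gamma/C$ moves the endpoints by at most $\gamma/4$. By compactness, balls of a fixed radius centered in $\mathcal Z^{m+1}$ have $Q_0^{m+1}$-measure bounded below. This gives the lower bound on $\nu$.

*Step III.* Take a smooth cutoff $\chi$, supported in $J_{\gamma/2}$ and equal to one on $J_\gamma$, with derivative bounds depending only on $\gamma$. Put $v=\chi(\tilde\psi-\psi)$. Each Sobolev norm $\|v\|_{H^s}$ is uniformly bounded. Sobolev embedding, followed by Hölder's inequality for the Fourier transform, gives

$$
\|v\|_k\le C\|v\|_{H^{k+1}}\le C\|v\|_{L^2}^{1-\gamma/2}\|v\|_{H^s}^{\gamma/2}\le C\|v\|_{L^2}^{1-\gamma/2},
$$

where $s=2(k+1)/\gamma$. Step II and (11), with $g=\chi v$, now yield

$$
\|v\|_{L^2}^2\le C\int v^2d\nu\le C\epsilon\|v\|_{L^2}^{1-\gamma/2}.
$$

Hence $\sup|v|\le C\epsilon^{(1-\gamma/2)/(1+\gamma/2)}\le C\epsilon^{1-\gamma}$. The function $\log(c_2\tilde\phi_0/\phi_0)$ has derivative $\psi-\tilde\psi$ and vanishes at $(a+b)/2$. Integration proves the claim. ∎

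**Claim C.** *For each small $\gamma>0$, $\sup_{[a,b]}|D|\le C\epsilon^{1-\gamma}$. If $f_\pm$ have exponential rate $\kappa$, then also $\max_{j\le2}|D^{(j)}(0)|\le C\epsilon^{\rho-\gamma}$.*

**Proof.** The function $D$ is analytic and bounded by $C$ in the right half-plane. For small $\zeta>0$, Claim B and Lemma 1(a), with $[A,B]=J_\zeta$, give

$$
|D(x)|\le C\epsilon^{(1-\zeta)h(x)},\qquad \mathrm{Re}\,x>0. \tag{12}
$$

The pair $(a,b)$ stays in a compact subset of $\{0<a<b\}$. By joint continuity of $h$, the exponent in (12) tends to one as $\zeta\to0$, uniformly over $x\in[a,b]$ and over $\Theta$. This proves the first assertion.

For the second, we first show that $c_1\to1$ uniformly as $\epsilon\to0$. Otherwise there is a sequence of pairs with $\epsilon\to0$ and $c_1\to c_*\ne1$. The class $\mathcal F$ is weakly compact in $L^1$. Pass to a subsequence along which $a$, $b$, $c_2$ and the two unscaled densities converge. Let $\omega$ and $\omega'$ have the limiting densities, both of which belong to $\mathcal F$.

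By Claim B, the Laplace transforms of $\omega$ and $\omega'/c_*$ are proportional on an interval. By analyticity, and because both equal one at zero, $\omega$ and $\omega'/c_*$ have the same law. But for every member of $\mathcal F$, the moment generating function is finite below $\kappa$ and infinite above $\kappa$. This forces $c_*=1$, a contradiction.

Fix a small $\zeta$ and put $\kappa'=(1-\zeta)^2\kappa$. For $\epsilon$ below a threshold depending on $\zeta$, we have $c_1\ge1-\zeta$. Then, on $\{\mathrm{Re}\,x>-\kappa'\}$, $D$ is analytic and

$$
|D(x)|\le C\int e^{(1-\zeta)\kappa w}f_+(w)\,dw<\infty .
$$

Apply Claim B and Lemma 1(a) in the variable $u=x+\kappa'$, now with $[A,B]=\kappa'+J_\zeta$. This gives $|D(x)|\le C\epsilon^{(1-\zeta)h(x+\kappa')}$.

As $\zeta\to0$, this exponent tends to $\rho(\kappa,a,b)$, uniformly over $|x|\le\zeta$ and over $\Theta$. Choose $\zeta$ so that it is at least $\rho-\gamma$, and apply Cauchy's estimates on that disc. For $\epsilon$ above the threshold, the assertion follows from the boundedness of $D^{(j)}(0)$. ∎

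**Proof of Theorem 2 and the Corollary.** Take $\tilde\vartheta=\hat\vartheta$ and $\epsilon=\epsilon_n$, and use (4). Claim A gives the assertions about $\beta$ and $\Lambda/\Lambda(\tau)$. The conditional survival probability is a ratio of two values of $\phi_0$ on $[a,b]$, in which $c_2$ cancels. Its error is thus at most $C(\epsilon+\sup_{[a,b]}|D|)$, and Claim C completes (a).

Part (b) follows from (10) and Claim C.

If $f^\circ$ is interior, it has exponential rate $\kappa$, and the densities of Theorem 1 eventually belong to $\mathcal F$. The two-point bound of Section 8.1 gives $\mathcal R_{n\ell}\ge cn^{-\rho-2\gamma}$ for large $n$. Together with (b), this proves the Corollary. ∎

### 8.5 Heavy tails

We prove Theorem 3, beginning with the lower bound. Put $x_n=(2/a)\log n$ and $g_n(w)=-\eta f^\circ(w)I(w>x_n)$. The resulting density $f_n$ belongs to $\mathcal F$ for large $n$. On $[a,b]$,

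$$
|D_n^{(k)}|\le\sup_{w>x_n}w^ke^{-aw}\le C/n,\qquad k\le m+1,
$$

so Lemma 2 applies.

We have $|D_n^{(j)}(0)|=\eta M_j(x_n;f^\circ)$ and $|D_n(y)|\le n^{-2}|D_n(0)|$. Also $M_j(x_n;f^\circ)\le M_{j+1}(x_n;f^\circ)/x_n$. Thus the derivative of highest order dominates in each expression in (5), and $\xi_\ell$ changes by at least $cM_\ell(x_n;f^\circ)$. The two-point bound gives the first inequality.

For the upper bound, return to the setting of Section 8.4 and fix $\zeta$ in (12). Since $h$ is positive and continuous, there is $c_0\in(0,1)$ such that $|D|\le C\epsilon^{c_0}$ on $[a,b]$ and on the disc $|x-a|\le a/2$. Therefore

$$
|D^{(i)}(a)|\le C\,i!\,(2/a)^i\epsilon^{c_0}\qquad\text{for all } i\ge0.
$$

The function $D$ is the Laplace transform of $g=c_2\tilde f-f$. Let

$$
p_N(w)=e^{-aw}\sum_{i\le N}\frac{(aw)^i}{i!}\in[0,1].
$$

For $j\le2$,

$$
\Big|\int w^jp_N\,g\,dw\Big|\le\sum_{i\le N}\frac{a^i}{i!}|D^{(i+j)}(a)|\le C3^N\epsilon^{c_0}.
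$$

For $w\le N/(4a)$, the Poisson tail bound gives $1-p_N(w)\le e^{-N+(e-1)aw}\le e^{-N/2}$. For larger $w$ we use the envelope $f_+$ and the bounds on $c_1$ and $c_2$. Hence

$$
|D^{(j)}(0)|=\Big|\int w^jg\,dw\Big|\le C\{3^N\epsilon^{c_0}+e^{-N/2}+M_j(cN;f_+)\}.
$$

Choose $N=\lfloor c_0\log n/(4\log3)\rfloor$, so that $3^N\le n^{c_0/4}$. For $j\le\ell$ and large $n$, $M_j(cN;f_+)\le M_\ell(cN;f_+)$. Substituting in (10) and applying (4) completes the proof. ∎
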